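# A locality-sensitive hash for real vectors with fewer keys than dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neylon hashes each point of $\mathbb{R}^d$ to $d+1$ keys so that pairs at distance below $R$ always share a key and pairs at distance above $cR$ never do. His factors are $c=2d$ in every $\ell_p$ and $c\le d+1$ in $\ell_2$. We show that the number of keys and the factor can both be polynomially smaller. For $C\sqrt{d\log d}\le k\le d\log d$, where $C$ is an absolute constant, there is a hash with $k$ keys and $c=O(d^{3/2}\log d/k)$ in $\ell_2$. With $d+1$ keys, one hash achieves $c=d^{\max(1/p,1/2)}$, up to logarithmic factors, in all $\ell_p$ at once. This exponent is optimal for data-independent hashes. Our hash is drawn at random once, and with probability $1-2^{-d}$ it is correct on all pairs of points simultaneously. It takes $\mathrm{poly}(d)$ real operations to evaluate, with a large exponent.

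We also consider storing each point under $a$ keys and probing $b$ keys per query. A finite $c$ is possible exactly when $ab\ge d+1$. In $\ell_2$, with $b=d+1$ and $C\log d\le a\le d+1$, the best factor is $d/\sqrt a$ up to logarithmic factors. In $\ell_\infty$, for $d\ge4$, an explicit hash with no randomness has $O(\sqrt d)$ keys and $c=d+3$, and takes time $O(d^{3/2})$.

## 1 Introduction

In the $c$-near neighbor problem ($c$-NN), we preprocess a set $P\subset\mathbb{R}^d$ of $n$ points and a radius $R$. If a query $q$ is at distance less than $R$ from $P$, we must return a point of $P$ within distance $cR$ of $q$. Locality-sensitive hashing [10] usually solves this problem with some probability of error. We study hashes that make no errors and do not depend on $P$.

**DEFINITION 1.1.** *An $(a,b)$-hash assigns to each $x\in\mathbb{R}^d$ a set $A(x)$ of at most $a$ keys and a set $B(x)$ of at most $b$ keys. We write $x\sim q$, and say that the pair collides, if $A(x)\cap B(q)\ne\emptyset$. The hash has factor $c$ in a given norm if, for some $r>0$ and all $x,q$,*
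$$\|x-q\|<r\ \Rightarrow\ x\sim q\ \Rightarrow\ \|x-q\|\le cr.$$
*A hash with $k$ keys is a $(k,k)$-hash with $A=B$.*

After scaling, such a hash solves $c$-NN. We store each $x\in P$ under the keys in $A(x)$, and return any point found under a key in $B(q)$. This takes at most $an$ table entries and $b$ lookups per query.

Neylon [20] uses as keys the $d+1$ corners of a simplex containing $x$. One of his tessellations gives $c=2d$ in every $\ell_p$, and another gives $c\le d+1$ in $\ell_2$. We ask how far both $c$ and the number of keys can be lowered.

### 1.1 Anatomy of an error-free hash

The usual building block is a partition of space into bounded cells. Earlier work uses it in two ways.

The first is to store each point in its own cell and probe every cell near the query, so that $a=1$. Partitions suited to this are called sparse partitions or consistent hashes. In $\ell_2$ with $b=\mathrm{poly}(d)$, their optimal factor is $\Theta(d/\log d)$ [6, 8]. The construction in [6] attaining this takes exponential time, and its polynomial-time alternative has factor $O(d^{3/2})$.

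The second is to use many partitions, storing and probing one cell in each. Chan's shifted grids [3] are an example. Random ball partitions [1, 4] have the optimal Euclidean separation parameter $\Theta(\sqrt d)$, and Naor [19] shows that the corresponding value in $\ell_p$ is $\Theta(d^{\max(1/p,1/2)})$. Repetition and a union bound over a net remove the errors, as in Wei's filters [24]. Applied directly in $\mathbb{R}^d$, this uses on the order of $d\log d$ keys and exponential time.

Much smaller factors are available if costs may grow with $n$. Examples include Las Vegas structures [24] (see also [22]) and deterministic structures with space about $n^{1+\epsilon}$ [13]. These lie outside Definition 1.1, and we do not claim to improve them.

Our hashes add a *selection* step. We prepare many partitions, but each point uses only a few, chosen according to how securely it lies in its cells. Separate read and write sets appear in the regional matchings of Awerbuch and Peleg [2]. Our selection rule adapts the row-and-column idea from distributed match-making [18].

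### 1.2 Our contributions

Put
$$\Gamma_p=\begin{cases}d^{1/p}&1\le p\le2,\\ \sqrt d\,(\log d)^{1/2-1/p}&2\le p\le\infty.\end{cases}$$
Our main result, Theorem 2.6, applies when $a,b\le N_0$ and $ab\ge4N_0$, for a certain $N_0=\Theta(d\log d)$. It gives a polynomial-time $(a,b)$-hash that satisfies, in all $\ell_p$ at once,
$$c=O\!\left(\Gamma_p\cdot\frac{d\log d}{\sqrt{ab}}\right).\tag{1.1}$$
For each fixed $p>1$, this allows polynomial improvements to both of Neylon's parameters together. The hash depends on a one-time random choice, and it is much slower to evaluate than his.

Two simpler versions complement it. Theorem 2.2 is explicit and fast in $\ell_\infty$. Theorem 2.3 gives $c=24d$ with $O(\sqrt{d\log d})$ keys in every norm, including $\ell_1$, with no bound on running time.

| hash | norm | keys | factor $c$ | time to list the keys |
|---|---|---|---|---|
| Neylon [20] | every $\ell_p$ | $d+1$ | $2d$ | $O(d^2)$ |
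| Neylon [20] | $\ell_2$ | $d+1$ | $d+1$ | $O(d^2)$ |
| Theorem 2.6 | every $\ell_p$ | $d+1$ | $O(\Gamma_p\log d)$ | $\mathrm{poly}(d)$ |
| Theorem 2.6 | $\ell_2$ | $d^{3/4}$ | $O(d^{3/4}\log d)$ | $\mathrm{poly}(d)$ |
| Theorem 2.6 | $\ell_2$ | $\sqrt d\log d$ | $O(d)$ | $\mathrm{poly}(d)$ |
| Theorem 2.2 | $\ell_\infty$ | $O(\sqrt d)$ | $d+3$ | $O(d^{3/2})$ |
| Theorem 2.3 | any | $O(\sqrt{d\log d})$ | $24d$ | not bounded |

Table 1: Error-free hashes, for large $d$.

In §3 we prove three lower bounds for all hashes covered by Definition 1.1.

- A finite factor requires $ab\ge d+1$. Theorem 2.2 shows that this threshold is exact.
- For $p\le2$, we have $c=\Omega\big(d/(\sqrt{\min(a,b)}\,\log(10ab))\big)$. Thus (1.1) is tight in $\ell_2$, up to logarithmic factors, when $b=d+1$.
- The exponent $\max(1/p,1/2)$ cannot be lowered with polynomially many keys. This is a counterpart of known lower bounds for randomized hashes and partitions [17, 19, 21].

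A polynomial gap remains in $\ell_2$ when both $a$ and $b$ are polynomially smaller than $d$; see §4.

## 2 The algorithm

We first describe the selection rule, and then apply it to grids, to ball partitions, and to a smoothed rounding map. Throughout, $d\ge2$, and unmarked logarithms are natural.

### 2.1 The general method

A *trial* $l$ gives each point $x$ a *grade* $g_l(x)\in\{0,1,2\}$, a set $A_l(x)$ of at most $t$ keys, and a set $B_l(x)$ of at most one key. Keys are tagged with the index of their trial. The trial *fails* on an ordered pair $(x,y)$ if either

- $g_l(x)=2$ and $g_l(y)=0$, or
- $g_l(x)\ge1$ and $A_l(x)\cap B_l(y)=\emptyset$.

Arrange $N=ja'b'$ trials in $a'$ *rows*. Each row consists of $b'$ *bundles*, and each bundle consists of $j$ trials. A stored point uses one bundle from every row, while a query uses one whole row. Figure 1 gives the rule, with ties broken by index.

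```
def A(x):
  keys = {}
  for each row:
    pick its bundle with the most trials giving x grade >= 1
    add A_l(x) to keys for each trial l in that bundle
  return keys

def B(q):
  pick the bundle with the most trials giving q grade 2
  return the union of B_l(q) over all trials l in its row
```

Figure 1: The selection rule.

**LEMMA 2.1.** *Suppose that*

*(i) every point gets grade 2 from at least $j/2$ trials of some bundle, and*

*(ii) fewer than $j/4$ trials fail on any ordered pair at distance less than $r$.*

*Then Figure 1 defines a $(tja',jb')$-hash in which all pairs at distance less than $r$ collide.*

*Proof.* The bounds on the numbers of keys are immediate. Let $\|x-q\|<r$. The bundle picked by $q$ has at least $j/2$ trials giving $q$ grade 2. By (ii) for $(q,x)$, more than $j/4$ of them give $x$ a positive grade. Hence the bundle picked by $x$ in the same row also has more than $j/4$ trials giving $x$ a positive grade. By (ii) for $(x,q)$, one of these has $A_l(x)\cap B_l(q)\neq\emptyset$. Both points use this trial. □

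In each construction below, we bound the diameter of the set of all points holding a given key, whether in $A_l$ or in $B_l$. So $x\mapsto A(x)\cup B(x)$ is a hash with at most $a+b$ keys and the same bound on $c$.

### 2.2 The grid trials

Our first trials are diagonally shifted grids, as in [3].

**THEOREM 2.2.** *Let $a',b'$ be positive integers with $a'b'\ge d+1$, and let $0\le h<d$ be an integer. There is an explicit $(2^ha',b')$-hash whose factor in $\ell_\infty$ is*
$$c=2+\frac{4(d+1)}{h+1}.$$

*Proof.* Put $r=(h+1)/(4(d+1))<1/4$. For $l=0,\dots,d$, consider the half-open unit cubes with walls at $x_i\in l/(d+1)+\mathbb{Z}$. Let $\delta_l(x)$ be the $(h+1)$-st smallest of the $d$ numbers
$$\mathrm{dist}\big(x_i,\ l/(d+1)+\mathbb{Z}\big).$$
Give $x$ grade 2 if $\delta_l(x)\ge2r$, grade 1 if $r\le\delta_l(x)<2r$, and grade 0 otherwise.

Let $B_l(x)$ consist of the cube containing $x$. If $x$ has positive grade, let $A_l(x)$ consist of the cubes meeting the open $\ell_\infty$ ball of radius $r$ about $x$. There are at most $2^h$ of these. Otherwise let $A_l(x)=\emptyset$. Since $\delta_l$ is 1-Lipschitz, no trial fails on a pair at distance less than $r$.

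An open interval of length $4r$ contains at most $h+1$ multiples of $1/(d+1)$. So each coordinate of $x$ is at distance less than $2r$ from a wall in at most $h+1$ grids. As $d(h+1)<(d+1)(h+1)$, some grid has at most $h$ such coordinates, and it gives $x$ grade 2.

Apply Lemma 2.1 with $j=1$, repeating grids if needed to fill the $a'b'$ positions. Any two points holding the same key are within distance $1+2r=cr$. □

With $h=0$, we get a finite factor whenever $ab\ge d+1$. With $d\ge4$, $h=3$ and $a'=b'=\lceil\sqrt{d+1}\,\rceil$, we get $c=d+3$ with $O(\sqrt d)$ keys.

### 2.3 The ball trials

Next we use the standard random ball partition [1, 4].

**THEOREM 2.3.** *If $ab>d\log_2(48d^2)$, then every norm on $\mathbb{R}^d$ admits an $(a,b)$-hash with factor $24d$.*

*Proof.* Using an Auerbach basis, choose coordinates in which $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. Put $r=1/(12d)$.

A trial draws independent uniform points $z_1,z_2,\ldots\in[0,4)^d$. For each $x$, it finds the least $i$ such that a point of $z_i+4\mathbb{Z}^d$ is within distance 1 of $x$. That point is the only key in $A_l(x)=B_l(x)$. Almost surely this partitions all of $\mathbb{R}^d$ into cells of diameter at most 2. The grade of $x$ is the largest $g\in\{0,1,2\}$ such that the open ball of radius $gr$ about $x$ lies in its cell. No trial fails on a pair at distance less than $r$.

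Fix $x$, and consider the first center within distance $1+3r$ of it. That center is within distance $1-3r$ with probability
$$\left(\frac{1-3r}{1+3r}\right)^d\ge(1-6r)^d\ge\frac12.$$
In that case, the open ball of radius $3r$ about $x$ lies in one cell.

The grid $(12d^2)^{-1}\mathbb{Z}^d$ has $(48d^2)^d$ points modulo $4\mathbb{Z}^d$. By a union bound, there are $ab$ trials such that every grid point has this property in at least one of them. Every point is within distance $r$ of the grid, so every point gets grade 2 in some trial. Lemma 2.1 with $j=1$ gives $c=2/r$. □

### 2.4 The smoothed trials

So far, no trial was allowed to fail on a close pair. Larger bundles let us tolerate failures and so increase $r$. For this we need a trial whose failure probability at distance $s$ is about $\exp(-\Omega(1/s^2))$.

We start from a rounding map. Without the time bound, such maps are provided by the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [11]. The version we need is proved in the appendix.

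**LEMMA 2.4.** *Let $m\ge256$ be a power of two. There is a random map $\kappa:\mathbb{R}^m\to\mathbb{R}^m\cup\{\bot\}$, described by $\mathrm{poly}(m)$ real numbers and evaluated in $\mathrm{poly}(m)$ operations, with the following properties.*

*(a) Its values other than $\bot$ lie in one translate of $\mathbb{Z}^m$ and satisfy $\|\kappa(u)-u\|_\infty<1$.*

*(b) For every $v$, the map $u\mapsto\kappa(u+v)-v$ has the same law as $\kappa$, where $\bot-v=\bot$.*

*(c) For all $u,v$, we have $\Pr[\kappa(u)=\kappa(v)\ne\bot]\ge1-12\|u-v\|_2-10^{-4}$.*

We strengthen (c) by applying a random linear map and taking a majority vote over noisy copies of the input. The vote is a form of randomized smoothing [5].

**One trial.** We define the trial on $\mathbb{R}^{2d}$, because we will later wrap each input coordinate around a circle. Let $m$ be the least power of two with $m\ge128d$, and let $\sigma=10^{-5}/\sqrt m$. Draw independently:

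- a map $\kappa$ from Lemma 2.4;
- an $m\times2d$ matrix $G$ with independent $N(0,\sigma^2)$ entries;
- $M$ copies $\xi_1,\dots,\xi_M$ of $\xi=\sigma\sqrt\lambda\,g$, where $g$ is a standard Gaussian vector in $\mathbb{R}^m$ and $\lambda$ is an independent uniform point of $[1,2]$.

For $z\in\mathbb{R}^m$, let $\hat\mu_z(x)$ be the fraction of indices $i$ with $\kappa(Gx+\xi_i)=z$. If $\hat\mu_z(x)>1/2$, call $z$ the *winner* at $x$, and call $w=G^+z$ its *center*. Here $G^+$ is the pseudoinverse, so $G^+G=I$ almost surely. Define a norm
$$\|v\|_*=\max\left\{\frac{\|v\|_2}{\sqrt d},\ \frac{\|v\|_\infty}{\sqrt{\log(4d)}}\right\}\le\|v\|_2 .$$

Let $C_1\ge1$ be a constant to be fixed. If $x$ has a winner $z$ and $\|x-w\|_*\le C_1+2$, set $A_l(x)=B_l(x)=\{z\}$. Otherwise both sets are empty. The grade of $x$ is

- 2, if $\hat\mu_z(x)\ge0.9$ and $\|x-w\|_*\le C_1$;
- otherwise 1, if $\hat\mu_z(x)\ge0.7$ and $\|x-w\|_*\le C_1+1$;
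- 0 in all other cases.

**LEMMA 2.5.** *For a suitable absolute constant $C_1$ and every $M\ge10^5$:*

*(i) Each fixed $x\in\mathbb{R}^{2d}$ gets grade 2 with probability at least $0.95$.*

*(ii) If $\|x-y\|_2\le s\le0.1$, the trial fails on $(x,y)$ with probability at most*
$$e^{-1/(25s^2)}+4e^{-M/5000}.$$

*Proof.* Put $\mu_z(u)=\Pr_\xi[\kappa(u+\xi)=z]$ for $z\in\mathbb{R}^m$, and put $\mu_\bot=0$. Call the vote at $x$ *accurate* if $|\hat\mu_z(x)-\mu_z(Gx)|\le0.02$ for every $z\in\mathbb{R}^m$.

The Dvoretzky–Kiefer–Wolfowitz inequality [15] says that an empirical distribution function on $M$ samples errs somewhere by more than $\epsilon$ with probability at most $2e^{-2M\epsilon^2}$. Condition on $\kappa$ and $G$, enumerate the values of $\kappa$, and take $\epsilon=0.01$. The vote at a fixed point is then inaccurate with probability at most $2e^{-M/5000}<0.01$.

Also put $\kappa'(u)=\kappa(Gx+u)-Gx$. By Lemma 2.4(b), the map $\kappa'$ is independent of $G$.

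*Part (i).* Let $z=\kappa(Gx)$. Lemma 2.4(c) gives
$$\mathbb{E}[1-\mu_z(Gx)]\le12\,\mathbb{E}\|\xi\|_2+10^{-4}\le10^{-3}.$$
So $\mu_z(Gx)\ge0.95$ except with probability $0.02$. If the vote is also accurate, then $\hat\mu_z(x)\ge0.9$.

When $z\ne\bot$, we have $w-x=G^+\kappa'(0)$ and $\|\kappa'(0)\|_2\le\sqrt m$. The least singular value of $G/\sigma$ is at least $\sqrt m-\sqrt{2d}-\tau$ with probability at least $1-e^{-\tau^2/2}$ [7]. Taking $\tau=\sqrt m/4$ shows that $\|G^+\|\le4\cdot10^5$, and hence $\|w-x\|_2=O(\sqrt d)$, except with probability $0.01$.

For any orthogonal $U$, the matrices $GU$ and $G$ have the same law. Given $\kappa'$, the vector $G^+\kappa'(0)$ therefore has a rotation-invariant law. A coordinate of a uniform unit vector in $\mathbb{R}^{2d}$ exceeds $\tau$ in absolute value with probability at most $2e^{-d\tau^2}$. Hence $\|w-x\|_\infty=O(\sqrt{\log(4d)})$, except with a further probability $0.01$. This fixes $C_1$. The four exceptional probabilities sum to at most $0.05$.

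*Part (ii).* We may assume $\|x-y\|_2=s>0$. Moving from $x$ to $y$ changes the $\|\cdot\|_*$ distance to any center by less than 1. A failure therefore requires a $z$ with $\hat\mu_z(x)\ge0.7$ and $\hat\mu_z(y)\le\hat\mu_z(x)-0.2$. If both votes are accurate, this implies
$$\mu_z(Gx)>\tfrac12\qquad\text{and}\qquad\mu_z(Gy)\le\mu_z(Gx)-0.16.\tag{2.1}$$

Condition on $\kappa'$. At most one $z'\in\mathbb{R}^m$ has $\Pr_\xi[\kappa'(\xi)=z']>1/2$. If there is none, (2.1) is impossible. Otherwise put $f(u)=\Pr_\xi[\kappa'(u+\xi)=z']$. By independence, $G(y-x)=\sigma sg'$ for a standard Gaussian vector $g'$. So (2.1) implies $f(\sigma sg')\le f(0)-0.16$.

The vector $\xi+\sigma sg'$ has the same form as $\xi$, but with $\lambda$ uniform on $[1+s^2,2+s^2]$. The two laws are within total variation distance $s^2$; this is the reason for randomizing $\lambda$. Thus
$$\mathbb{E}f(\sigma sg')\ge f(0)-0.01.$$

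Two Gaussians with covariance $\sigma^2\lambda I$ and means $u,v$ are within total variation distance $\|u-v\|_2/(2\sigma)$. Hence $g'\mapsto f(\sigma sg')$ is $(s/2)$-Lipschitz. An $L$-Lipschitz function of a standard Gaussian vector falls at least $\tau$ below its mean with probability at most $e^{-\tau^2/(2L^2)}$ [14]. With $\tau=0.15$, the probability of (2.1) is at most $e^{-0.045/s^2}\le e^{-1/(25s^2)}$. □

We can now prove the main result. The model of computation is specified in §2.5.

**THEOREM 2.6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $N_0=\lceil C_0d\log d\rceil$, and let $a,b\le N_0$ be positive integers with $ab\ge4N_0$. There is a random $(a,b)$-hash, described by $\mathrm{poly}(d)$ real numbers and evaluated in $\mathrm{poly}(d)$ operations, which with probability at least $1-2^{-d}$ has factor*
$$c=O\!\left(\Gamma_p\cdot\frac{d\log d}{\sqrt{ab}}\right)$$
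*in $\ell_p$ for all $p\in[1,\infty]$ simultaneously. The implied constant is absolute.*

*Proof.* Set
$$j=\left\lfloor\frac{ab}{4N_0}\right\rfloor,\qquad a'=\lfloor a/j\rfloor,\qquad b'=\lfloor b/j\rfloor,\qquad N=ja'b'.$$
Then $1\le j\le\min(a,b)$ and $j\ge ab/(8N_0)$. Since $ab/(4j)\le N\le ab/j$, we have $N_0\le N\le8N_0$. Put
$$s=\sqrt{\frac{j}{1000N}},\qquad r=\frac s2=\Omega\!\left(\frac{\sqrt{ab}}{N_0}\right),\qquad M=2\cdot10^5N,$$
and draw $N$ independent smoothed trials.

*Reduction to a finite set.* Let $Q=\lceil\sqrt d/r\rceil$, and let $\bar x$ be $x$ with each coordinate rounded down to a multiple of $1/Q$. Let $L$ be the least integer for which $\rho=L/(2\pi)$ is at least $2(C_1+2)\sqrt{\log(4d)}$. Define
$$\iota(x)=\big(\rho\cos(\bar x_i/\rho),\ \rho\sin(\bar x_i/\rho)\big)_{i=1}^d\in(\mathbb{R}^2)^d.$$
If $\|x-y\|_2<r$, then $\|\iota(x)-\iota(y)\|_2\le\|\bar x-\bar y\|_2\le s$. The image $X$ of $\iota$ has at most $(LQ)^d$ points, so $\log|X|=O(d\log(C_0d))$.

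*The union bound.* Fix a point of $X$. By Lemma 2.5(i) and Hoeffding's inequality, it gets grade 2 from fewer than $N/2$ trials with probability at most $e^{-N/3}$.

Next fix an ordered pair in $X$ at distance at most $s$. By Lemma 2.5(ii), each trial fails on it with probability at most $5e^{-40N/j}\le e^{-36N/j}$. So the probability that at least $j/4$ trials fail is at most
$$2^N\big(e^{-36N/j}\big)^{j/4}\le e^{-8N}.$$
For large enough $C_0$, we have $|X|e^{-N/3}+|X|^2e^{-8N}\le2^{-d}$. Assume from now on that none of these events occurs.

*Unwrapping the keys.* In each trial, give $x\in\mathbb{R}^d$ the grade of $\iota(x)$. Suppose $\iota(x)$ holds a key $z$ with center $w=(w_1,\dots,w_d)\in(\mathbb{R}^2)^d$. By our choice of $\rho$, we have $\|\iota(x)_i-w_i\|_2<\rho$. So $w_i\ne0$, and its angle $\phi_i$ with $\iota(x)_i$ is less than $\pi/2$.

Let $\theta_i$ be the real number nearest to $\bar x_i$ for which $\theta_i/\rho$ is a polar angle of $w_i$. Then $|\bar x_i-\theta_i|=\rho\phi_i<L/4$, and
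$$|\bar x_i-\theta_i|\le\frac\pi2\,\rho\sin\phi_i\le\frac\pi2\,\|\iota(x)_i-w_i\|_2.\tag{2.2}$$
Give $x$ the key $(z,\theta)$. If $\iota(x)$ holds no key, neither does $x$.

Suppose $\|x-y\|_2<r$ and $\iota(x),\iota(y)$ hold the same key. Their values of $\theta_i$ are congruent modulo $L$ and differ by less than $L/2+s<L$, so they are equal. Thus unwrapping introduces no new failures on close pairs. Both hypotheses of Lemma 2.1 hold, with $t=1$. We obtain an $(a,b)$-hash in which all pairs at Euclidean distance less than $r$ collide.

*The factor.* By (2.2) and the bound on $\|\iota(x)-w\|_*$, any two points holding the same key satisfy
$$\|x-y\|_2=O(\sqrt d)\qquad\text{and}\qquad\|x-y\|_\infty=O(\sqrt{\log d}).$$
For $p\le2$, their $\ell_p$ distance is $O(d^{1/p})$, while $\ell_p$ distance less than $r$ forces a collision. For $p\ge2$, interpolation bounds their $\ell_p$ distance by $O(d^{1/p}(\log d)^{1/2-1/p})$, while $\ell_p$ distance less than $rd^{1/p-1/2}$ forces a collision. In both cases $c=O(\Gamma_p/r)$. □

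Taking $a=b=\lfloor k/2\rfloor$ and merging $A$ with $B$ gives the bounds for $k$ keys stated in the abstract and in Table 1.

### 2.5 Time and space complexities

We count operations on real numbers, allowing arithmetic, comparisons and floor. For Theorem 2.6 we also allow square roots, logarithms, and trigonometric functions and their inverses. The integers that arise have length polynomial in $d$ and in the lengths of the integer parts of the input and parameters. We do not analyze finite-precision arithmetic.

In Theorem 2.6, hashing a point takes $NM=O(d^2\log^2d)$ evaluations of $\kappa$, plus polynomially many other operations. A key $(z,\theta)$ can be named by $O(d)$ integers: the position of $z$ in its translate of $\mathbb{Z}^m$, and the numbers $\lfloor\theta_i/L\rfloor$. With a standard hash table, $c$-NN then takes expected preprocessing time $n\cdot\mathrm{poly}(d)$, at most $an$ table entries, and expected query time $\mathrm{poly}(d)$.

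A successful draw of the parameters works for every data set and every query, including adaptively chosen ones. We do not give an efficient way to certify that a draw is successful.

In Theorem 2.2, all grades can be computed in time $O(d(h+1))$, because each coordinate is near a wall in at most $h+1$ grids. For the version with $c=d+3$, the dominant cost is writing $O(\sqrt d)$ keys of $O(d)$ integers each. Insertions and queries take expected time $O(d^{3/2})$.

## 3 Limits on performance

Throughout this section we discard any key that is never stored or never probed. This changes no collisions. If colliding pairs are within distance $D_0$, then the points holding any one remaining key form a set of diameter at most $2D_0$.

### 3.1 The number of keys

We use Lebesgue's covering theorem [9] in the following form: if open sets of uniformly bounded diameter cover $\mathbb{R}^d$, then some point lies in at least $d+1$ of them. The fractional counting below is in the spirit of Shapley's KKMS theorem [23].

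**THEOREM 3.1.** *An $(a,b)$-hash on $\mathbb{R}^d$ with a finite factor exists if and only if $ab\ge d+1$.*

*Proof.* Sufficiency follows from Theorem 2.2 with $h=0$, since all norms on $\mathbb{R}^d$ are equivalent.

For necessity, take a locally finite continuous partition of unity $(\lambda_v)$, indexed by the points $v$ of a fine grid, with $\lambda_v$ vanishing outside the open ball of radius $r$ about $v$. For each key $K$, put
$$\alpha_K(z)=\sum_{v:\,K\in A(v)}\lambda_v(z).$$
Then $\sum_K\alpha_K(z)\le a$. Every $v$ with $\lambda_v(z)>0$ satisfies $v\sim z$, so $\sum_{K\in B(z)}\alpha_K(z)\ge1$.

Consider the open sets $U_K=\{z:\alpha_K(z)>a/(ab+1)\}$. Their diameters are uniformly bounded. They cover $\mathbb{R}^d$, since each $z$ has a key with $\alpha_K(z)\ge1/b>a/(ab+1)$. No point lies in $ab+1$ of them. Hence $ab\ge d+1$. □

In particular, the least number of keys in a hash with a finite factor is $\Theta(\sqrt d)$.

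### 3.2 The approximation factor

**THEOREM 3.2.** *Let an $(a,b)$-hash have factor $c$ in $\ell_p$, where $1\le p\le\infty$, and put $\Lambda=\log(10ab)$. Then*
$$c=\Omega\big((d/\Lambda)^{\max(1/p,1/2)}\big).$$
*If $p\le2$, then also*
$$c=\Omega\!\left(\frac{d}{\Lambda\sqrt{\min(a,b)}}\right).$$
*The implied constants are absolute.*

We first normalize the hash. Necessarily $c\ge1$. Scale so that $r=2$, and round every input to a fine grid, moving it by at most $1/2$. The resulting hash is measurable and has countably many keys. Pairs at distance less than 1 collide, and colliding pairs are within distance $2c+1\le3c$. After we discard unused keys, each set
$$V_K=\{x:K\in A(x)\cup B(x)\}$$
has $\ell_p$ diameter at most $6c$. Put $w=24c\,d^{-1/p}$.

**LEMMA 3.3.** *Let $\zeta,\zeta'$ be random vectors such that $\xi=\zeta'-\zeta$ has independent, identically distributed, symmetric coordinates. Suppose $\Pr[z+\zeta\sim z+\zeta']\ge1/2$ for every $z$. Then*
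$$\epsilon:=\mathbb{E}[1-\cos(\xi_1/w)]\le16\Lambda/d.$$

*Proof.* Fix a key $K$ and a point $y\in V_K$. Write $t_i=(x_i-y_i)/w$, and define $H(x)=\exp(\frac14\sum_i\cos t_i)$. For $x\in V_K$,
$$\sum_i(1-\cos t_i)\le\sum_i|t_i|\le\frac{6c\,d^{1-1/p}}{w}=\frac d4.$$
Let $\delta_i=\cos(t_i+\xi_i/w)-\cos t_i$. Symmetry gives $\mathbb{E}\delta_i=-\epsilon\cos t_i$. Also $\delta_i^2\le2(1-\cos(\xi_i/w))$, so $\mathbb{E}\delta_i^2\le2\epsilon$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get, for $x\in V_K$,
$$\frac{\mathbb{E}H(x+\xi)}{H(x)}\le\prod_i\exp\left(-\frac\epsilon4\cos t_i+\frac\epsilon8\right)\le e^{-\epsilon d/16}.$$

Integrate the inequality
$$1\le\frac12\left(\frac{H(x+\xi)}{H(x)}+\frac{H(x)}{H(x+\xi)}\right)$$
over those $x$ with $x,x+\xi\in V_K$, and take expectations. The two terms contribute equally, because $\xi$ is symmetric. Therefore
$$\mathbb{E}\,\mathrm{vol}\{x:\ x,x+\xi\in V_K\}\le e^{-\epsilon d/16}\,\mathrm{vol}(V_K).\tag{3.1}$$

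Now integrate the hypothesis over $z\in[0,\ell]^d$, and substitute $x=z+\zeta$. Translation by $\zeta$ changes this cube by a set of expected volume $o(\ell^d)$ as $\ell\to\infty$. So
$$\mathbb{E}\,\mathrm{vol}\{x\in[0,\ell]^d:\ x\sim x+\xi\}\ge(1/2-o(1))\,\ell^d.$$
The sets $V_K$ meeting the cube have total volume at most $(a+b)(\ell+12c)^d$. Summing (3.1) over them and letting $\ell\to\infty$ gives $1/2\le(a+b)e^{-\epsilon d/16}$. Finally, $\log(2(a+b))\le\Lambda$. □

*Proof of Theorem 3.2.* We may assume $\Lambda\le d/32$, since otherwise both bounds follow from $c\ge1$. We apply Lemma 3.3 to three kinds of noise.

*Dense noise.* Let $\zeta=0$, and let $\xi_i=\pm\min(\pi w,d^{-1/p}/2)$ with independent uniform signs. Then $\|\xi\|_p<1$, so the lemma gives $\epsilon\le16\Lambda/d\le1/2$. The minimum is therefore not $\pi w$, and $|\xi_i|/w=1/(48c)$. Since $1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$, we get $c=\Omega(\sqrt{d/\Lambda})$.

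*Sparse noise.* Let $\zeta=0$. Independently for each $i$, let $\xi_i=\pm\pi w$ with a uniform sign with probability $9\Lambda/d$, and $\xi_i=0$ otherwise. Then $\epsilon=18\Lambda/d$, so the collision hypothesis of the lemma must be false. With probability at least $1/2$, at most $18\Lambda$ coordinates are nonzero. Hence $\pi w(18\Lambda)^{1/p}\ge1$, which gives $c=\Omega((d/\Lambda)^{1/p})$.

*Gaussian noise.* Let $p\le2$. By exchanging $A$ and $B$, assume $a\le b$. All pairs at Euclidean distance less than $s=d^{1/2-1/p}$ collide. Put $\sigma=s/(2\sqrt{a\Lambda})$, and let $\zeta,\zeta'$ be independent with law $N(0,\sigma^2I)$. We claim that the collision hypothesis holds, even though $\|\zeta-\zeta'\|_2$ may be far larger than $s$.

Suppose it fails at $z$, and let $\gamma$ be the law of $z+\zeta$. Color the keys independently and uniformly with $2ab$ colors. Two disjoint sets of at most $a$ and $b$ keys receive disjoint sets of colors with probability at least $1/2$. So for some fixed coloring, $A(z+\zeta)$ and $B(z+\zeta')$ share no color with probability at least $1/4$.

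Each $A(x)$ is nonempty, so there are at most $(2ab)^a$ possibilities for its set of colors. For one such set $I$, the regions
$$E=\{x:\text{the set of colors of }A(x)\text{ is }I\},\qquad F=\{q:B(q)\text{ has no color in }I\}$$
therefore satisfy
$$\gamma(E)\gamma(F)\ge\frac1{4(2ab)^a}>e^{-a\Lambda}.$$
No point of $E$ collides with a query in $F$, so the regions are at Euclidean distance at least $s$. Maurey's Gaussian concentration inequality [16] states that any two such sets satisfy $\gamma(E)\gamma(F)\le e^{-s^2/(4\sigma^2)}$. The right side equals $e^{-a\Lambda}$, and this contradiction proves the claim.

Lemma 3.3 now gives $1-e^{-\sigma^2/w^2}\le16\Lambda/d\le1/2$, so $\sigma^2/w^2\le32\Lambda/d$. Since $\sigma/w=\sqrt d/(48c\sqrt{a\Lambda})$, we conclude that $c=\Omega(d/(\Lambda\sqrt a))$. □

Keep Neylon's $b=d+1$ probes, and let $C\log d\le a\le d+1$ for a large enough constant $C$. Theorems 2.6 and 3.2 place the best Euclidean factor between
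$$\Omega\!\left(\frac{d}{\sqrt a\,\log d}\right)\qquad\text{and}\qquad O\!\left(\frac{d\log d}{\sqrt a}\right).$$

## 4 Future work

For a Euclidean hash with $k$ keys, where $C\sqrt{d\log d}\le k\le d+1$, our lower and upper bounds are $d/\sqrt k$ and $d^{3/2}/k$, up to logarithmic factors. They meet at $k=d+1$ but separate as $k$ decreases. We do not know the true order in this range.

It would also be useful to make Theorem 2.6 explicit and to bring its running time close to that of the simplex hash. As it stands, the constants and the degree of the polynomial are too large for practical use.

## A Appendix

**Proof of Lemma 2.4.** As in [11], we combine squared-cosine weights with correlated sampling (see also [12]). The weights are spread over exponentially many lattice points. To keep the computation short, we merge coordinates along a binary tree and subsample at each node.

**Amplitudes.** For an integer $s$, let $\chi_s(t)=\cos(\pi(t-s)/2)$ if $|t-s|<1$, and $\chi_s(t)=0$ otherwise. At each $t$, at most two of these are nonzero, and $\sum_s\chi_s^2=1$. Away from the integers,
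$$\sum_s\chi_s\chi_s'=0,\qquad\sum_s(\chi_s')^2=\pi^2/4.$$

Take a complete binary tree whose leaves are the $m$ coordinates. A *label* at a leaf is an integer. A label at an internal node is a triple $J=(K,K',s)$, where $K,K'$ are labels at its two children and $s\ge0$ is an integer. For $u\in\mathbb{R}^m$, define $F^u(z)=\chi_z(u_i)$ at leaf $i$. At an internal node, define
$$F^u(J)=f\,\chi_s\big(\log_m(1/f)\big),\qquad f=F^u(K)F^u(K'),$$
with value 0 if $f=0$. At every node, $F^u$ is a nonnegative unit vector with at most $4^m$ nonzero entries. Call $J$ *active* at $u$ if $F^u(J)>0$. For an active label at an internal node,
$$m^{-2s-2}<f^2<m^{-2s+2}.\tag{A.1}$$

We claim that, at the root,
$$\|F^u-F^v\|_2\le3\|u-v\|_2.\tag{A.2}$$
At leaf $i$, the squared distance is at most $(\pi^2/4)(u_i-v_i)^2$. When we take the tensor product of the children's unit vectors, the squared distance is at most the sum of theirs, because $1-\alpha\beta\le(1-\alpha)+(1-\beta)$ for $\alpha,\beta\le1$. The curve $f\mapsto(f\chi_s(\log_m(1/f)))_s$ is continuous on $[0,1]$ and piecewise smooth on $(0,1]$, with squared speed
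$$\sum_s\left(\chi_s-\frac{\chi_s'}{\log m}\right)^2=1+\frac{\pi^2}{4\log^2m}.$$
Each level thus multiplies squared distances by at most this amount. For $m\ge256$, we have $\frac{\pi^2}{4}\big(1+\frac{\pi^2}{4\log^2m}\big)^{\log_2m}\le9$, which proves (A.2).

**Shared randomness.** Put $\eta=10^{-6}$, $T=m^3/\eta$ and $S=2Tm^3/\eta$. Reduce the leaf entries of a label modulo 3, and encode the result injectively as a nonnegative integer $\langle J\rangle$. Use an encoding with $\mathrm{poly}(m)$ bits for labels whose entries $s$ are all at most $m$.

At each internal node, independently draw a polynomial $P$ of degree less than $2S$ with independent uniform coefficients in $[0,1)$. Set $U_J=P(\langle J\rangle)\bmod1$. Any $2S$ of these variables with distinct codes are independent and uniform. This holds because their Vandermonde matrix is a nonsingular integer matrix, and so preserves the uniform measure on the torus. One more independent polynomial, followed by $U\mapsto-\log(1-U)$, gives $2S$-wise independent exponential variables $E_J$ for the labels at the root.

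**The map.** Every leaf label *survives*, and has $\nu=1$. For $J=(K,K',s)$, put
$$\nu(J)=\min\{\nu(K)\nu(K'),\ Tm^{-2s}\}.$$
The label $J$ survives if $K$ and $K'$ survive and $U_J\le\nu(J)/(\nu(K)\nu(K'))$. Survival does not depend on $u$, and it has probability $\nu(J)$. Define
$$W^u(J)=\frac{F^u(J)^2}{\nu(J)}\,\mathbf 1[J\text{ survives}].$$

On input $u$, work up from the leaves and list the active surviving labels at each node, skipping candidates with $s>m$. Return $\bot$ if a list has more than $S$ entries, or if the root list is empty. Otherwise choose the root label minimizing $E_J/W^u(J)$, breaking ties by code, and return its vector of leaf entries. Call the result $\kappa_0(u)$.

Each node examines at most $2S^2$ candidates, so this takes $\mathrm{poly}(m)$ operations. Property (a) holds because the chosen label is active. Also $\kappa_0(u+3e)=\kappa_0(u)+3e$ for all $e\in\mathbb{Z}^m$. Hence $\kappa(u)=\kappa_0(u+\tau)-\tau$, with $\tau$ independent and uniform in $[0,3)^m$, satisfies (a) and (b).

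It remains to prove (c), and it suffices to do so for $\kappa_0$. We may assume $\|u-v\|_2<1/12$. At each leaf, the labels active at $u$ or $v$ then lie among three consecutive integers. So at each node, distinct labels active at $u$ or $v$ have distinct codes.

**The lists are short.** By (A.1), the expected number of surviving labels active at $u$ at an internal node is at most
$$\sum_{K,K'}2Tm^2F^u(K)^2F^u(K')^2=2Tm^2.$$
So some list exceeds $S$ entries with probability at most $\eta$. The probability that any active label with $s>m$ survives is at most $m4^mTm^{-2m}\le\eta$. The same bounds hold for $v$.

**The total weight is rarely small.** At a given node, let $Z=\sum_JW^u(J)$ and $V=\mathbb{E}Z^2$. Then $\mathbb{E}Z=1$ and $V\ge1$, with $V=1$ at a leaf. For active labels $J,\tilde J$, put
$$\omega(J,\tilde J)=\frac{\Pr[J\text{ and }\tilde J\text{ survive}]}{\nu(J)\nu(\tilde J)}.$$
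Write $J=(K,K',s)$ and $\tilde J=(\tilde K,\tilde K',\tilde s)$. If $J\ne\tilde J$, independence gives $\omega(J,\tilde J)=\omega(K,\tilde K)\,\omega(K',\tilde K')$. On the diagonal,
$$\omega(J,J)=\frac1{\nu(J)}\le\omega(K,K)\,\omega(K',K')+\frac{m^{2s}}T.$$
Multiply by $F^u(J)^2F^u(\tilde J)^2$ and sum. If $V_1,V_2$ are the children's second moments, then (A.1) gives
$$V\le V_1V_2+\sum_JF^u(J)^4\,\frac{m^{2s}}T\le V_1V_2+\frac{m^2}T\le V_1V_2\left(1+\frac{m^2}T\right).$$
At the root, $V\le e^{m^3/T}\le1+2\eta$. By Chebyshev's inequality, $Z<1/2$ with probability at most $8\eta$.

**The choices agree.** Outside an event of probability at most $12\eta$, both runs produce their complete root lists, each of size at most $S$, and $\sum_JW^u(J)\ge1/2$. Condition on survival variables for which this holds. The variables $E_J$ on the union of the two lists are then independent.

Let $W^-(J)$ and $W^+(J)$ be the smaller and the larger of $W^u(J)$ and $W^v(J)$. Both runs choose $J$ if $E_J/W^-(J)<E_{J'}/W^+(J')$ for every $J'\ne J$. These events are disjoint, and the one for $J$ has probability
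$$\frac{W^-(J)}{W^-(J)+\sum_{J'\ne J}W^+(J')}\ge\frac{W^-(J)}{\sum_{J'}W^+(J')}.$$
So the runs choose the same label with conditional probability at least
$$\frac{\sum_JW^-(J)}{\sum_JW^+(J)}\ge1-2\|W^u-W^v\|_1.$$
Finally, by the Cauchy–Schwarz inequality and (A.2),
$$\mathbb{E}\|W^u-W^v\|_1=\sum_J\big|F^u(J)^2-F^v(J)^2\big|\le2\|F^u-F^v\|_2\le6\|u-v\|_2.$$
Thus $\Pr[\kappa_0(u)=\kappa_0(v)\ne\bot]\ge1-12\|u-v\|_2-12\eta$, which proves (c). □
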